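# Refusals or Inference Calls? The Space Complexity of Nearly Least-Intrusive Petri-Net Supervisory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much memory an execution harness needs in order to hinder a large language model (LLM) agent almost as little as possible. We work in the replanning closed loop of Gu and Zhu, under their support assumptions. A stationary random proposer acts on a bounded Petri net, a refusal costs $1$, and an admitted call costs $c_a\in[0,1]$. Their synthesis tabulates the reachability set, which can be exponentially larger than the net. We show that this table can be avoided when admitted calls are charged and uncontrollable firings are few. Consider an instance of size $n$ with $c_a>0$ and at most $m$ uncontrollable firings per run. The decisions of a safe nonblocking supervisor within a factor $1+\varepsilon$ of least intrusiveness can then be computed in space polynomial in $n$, $m$, $1/c_a$ and $1/\varepsilon$, however long the runs are. In contrast, if only refusals are counted, the task is EXPTIME-complete even for the factor $2^{n^\theta}$, for some constant $\theta>0$. This holds on 1-safe nets with no uncontrollable transition and a uniform proposer. On the same nets, exact least intrusiveness is EXPTIME-complete for every fixed rational $c_a$.

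## I. Introduction

An execution harness admits or refuses each tool call that an LLM agent proposes. A refused agent often tries again, and experiments suggest that the resulting cost can be substantial [2]. Gu and Zhu [1] model this interaction by a *replanning closed loop* on a Petri net. They call the expected cost of a supervisor its *intrusiveness*, and they characterize a least-intrusive safe nonblocking supervisor by a threshold on the optimal cost-to-go. This supervisor is computed on the reachability set and stored as a table.

Such a table soon becomes too large. Consider an agent that migrates records from several databases, with one call budget per database and a handful of human approvals. The net is small, but its number of markings is exponential in the number of databases. Since budgets are written in binary, even a single run can be exponentially longer than the description of the net. We therefore ask whether the harness can decide each admission in polynomial space and still be nearly least intrusive.

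Two measures of intrusiveness are offered in [1]. The admission cost $c_a=0$ counts refusals, and $c_a=1$ counts inference calls. The choice appears to matter little there. One linear program covers both measures, and the optimal ordering of two concurrent actions is the same for both [1, Prop. 2]. For our question, however, this choice decides the answer, unless PSPACE = EXPTIME. We make three contributions, which Table I summarizes.

First, as the main result, we give a **polynomial-space approximation scheme** for $c_a>0$ when the number of uncontrollable firings per run is polynomially bounded (Theorem 1). It allows cycles, exponentially long runs, exponentially small proposal probabilities and races with the environment. The method prepays inference calls at every marking and adjusts these payments through a short sequence of minimum-cost flows.

Second, we show that **counting refusals is EXPTIME-hard**, even up to an exponential factor and without any uncontrollable transition (Theorem 2). When admitted calls are free, a net can take a majority vote over exponentially many proposals. The outcome is too expensive to influence, so the agent itself acts as an uncontrollable environment.

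Third, we establish the **limits of the scheme**. Its space is polynomial in $1/c_a$, in $1/\varepsilon$ and in the number of uncontrollable firings. Unless PSPACE = EXPTIME, none of these three quantities can be replaced by its logarithm (Corollary 1).

**Table I.** Complexity of admission for instances of size $n$, where $\theta>0$ is a constant.

| Counted | Factor | Uncontrollable firings per run | Complexity |
|---|---|---|---|
| calls | $1+1/\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ | PSPACE-complete |
| refusals | $2^{n^\theta}$ | none | EXPTIME-complete |
| calls | $1+4^{-n}$ | none | EXPTIME-complete |
| calls | $2^{n^\theta}$ | unrestricted | EXPTIME-complete |

These results classify the problem. The scheme may take exponential time, and we do not propose it as a practical implementation.

Section II discusses earlier work, and Section III fixes the model and the computational problem. Sections IV and V treat inference calls and refusals, respectively. Section VI concludes.

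## II. Related Work

**Supervisory control and Markov decision processes.** Supervisors that minimize costs of events and disablements are studied in [3]. For the replanning closed loop, [1] gives a synthesis whose time is polynomial in the number of markings, hence exponential in the size of the net. Reachability in 1-safe nets is PSPACE-complete [4]. Markov decision processes are P-complete when listed explicitly [5] and EXPTIME-complete when described succinctly [6]. The last row of Table I is a routine variant of this fact. These hardness results rely on random outcomes that the controller must accept, whereas Theorem 2 allows every outcome to be refused.

**Routing with retries.** For $c_a=1$ and no environment, the loop is a form of opportunistic, or anypath, routing [7], [8]. Its Bellman equation is then the graph $p$-eikonal equation with $p=1$, analyzed by Calder and Ettehad [9]. These works use Dijkstra-type or Bellman–Ford-type algorithms, whose number of sequential steps grows with the length of the routes. A shortest path approximates the solution within the maximum degree [9, Thm. 2.12]. In this special case, it gives a factor equal to the number of transitions in polynomial space, which is the best earlier guarantee that we know. Theorem 1 improves this factor to $1+\varepsilon$.

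**Proof techniques.** Our update rule is an instance of multiplicative weights [10], [11]. Its use to solve an exponentially large problem in polynomial space follows the proof of QIP = PSPACE [12]. Parallel solvers for positive linear programs [13] do not apply directly, since the Bellman constraints have coefficients of both signs. We instead solve a flow problem in each iteration, using parallel matching algorithms [14]–[16]. Scaling toward a strict subsolution is a standard comparison argument, see [9, Lemma 2.6]. The lower bound combines the interactive proofs of Goldwasser, Kalai and Rothblum [17] with the classical use of majority as a coin that is hard to bias [18].

## III. Preliminaries

We recall the model of [1]. A bounded Petri net has transitions $T=T_c\cup T_u$, controllable and uncontrollable, an initial marking $M_0$ and a reachability set $\mathcal Q$. Firing an enabled $t$ at $M$ yields $M_t$. The net is *1-safe* if no place ever holds two marks. The sets $\mathcal B$ and $\mathcal F$ of forbidden and terminal markings are disjoint, and $\mathcal F$ is closed under firing.

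Let $K$ be the greatest subset of $\mathcal Q\setminus\mathcal B$ that is closed under uncontrollable firing and in which every marking can reach $\mathcal F$ without leaving the subset. We assume $M_0\in K$. For $M\in K$, let $A(M)$ be the set of enabled $t\in T_c$ with $M_t\in K$.

At $M\in K\setminus\mathcal F$, a state-feedback supervisor uses a *pattern* $\gamma\subseteq A(M)$. One round then has two cases.

- With probability $\mu(M)$, the environment fires an enabled uncontrollable $t\sim\rho(\cdot\mid M)$ at cost $0$.
- Otherwise, the agent proposes $t\sim\pi(\cdot\mid M)$ from $T_c\cup\{\perp\}$, where $\perp$ is an invalid proposal. If $t\in\gamma$, it fires at cost $c_a$. If not, it is refused at cost $1$ and the marking stays.

On reaching $M\in\mathcal F$, the run stops and pays $g(M)\ge0$. A pattern is *admissible* if it is non-empty or $\mu(M)>0$. The class $\mathcal S$ consists of the supervisors with admissible patterns whose closed loop avoids $\mathcal B$ (safety) and can always reach $\mathcal F$ (nonblocking). We write $J_S(M)$ for the expected total cost and $J_{\min}=\min_{S\in\mathcal S}J_S$.

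**Assumption B** ([1]). At every $M\in K\setminus\mathcal F$, the distribution $\pi$ is positive on $A(M)$, and $\rho$ is positive on the enabled uncontrollable transitions. Moreover, $\mu(M)>0$ exactly when such a transition exists, and $\mu(M)<1$ if $A(M)\neq\emptyset$.

This assumption is in force throughout. By [1, Thm. 2 and Sec. V-C], some $S_{\min}\in\mathcal S$ terminates with probability one and attains $J_{\min}$ from every marking of $K$. It is computable in time polynomial in $|\mathcal Q|$, $|T|$ and the bit length of the data.

An *instance* lists the net, $M_0$, a bound on the marks per place, and $c_a$, with all numbers in binary. It also contains Boolean circuits that, given a marking, decide membership in $\mathcal B$ and $\mathcal F$ and output $\pi,\mu,\rho,g$ as fractions. Let $n$ be its length. Then $|T|\le n$ and $|\mathcal Q|\le2^n$, and every nonzero value of $\pi,\mu,1-\mu,\rho,g,c_a$ lies in $[2^{-n},2^n]$. The assumptions above are promised and need not be checked.

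**Definition 1.** An *admission procedure with factor $\alpha$* is a deterministic algorithm that, given an instance, a marking and a transition, answers "admit" or "refuse". For each instance, its answers must form a supervisor $S\in\mathcal S$ with $J_S(M_0)\le\alpha J_{\min}(M_0)$.

We say that admission with factor $\alpha$ lies in a complexity class if some such procedure runs within its resources. It is *hard* for the class if each language of the class has a polynomial-time map from words to queries on which every such procedure answers "admit" exactly for the words of the language. By [1], admission with factor $1$ lies in EXPTIME.

## IV. Counting Inference Calls

This section proves the upper bound, so we assume $c_a>0$. We first identify the functions that may replace $J_{\min}$ in the threshold rule. We then construct such a function from flows, and finally bound the space of the construction.

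### A. Thresholds from an upper bound

An accurate estimate of $J_{\min}$ need not give a good supervisor. The threshold rule compares neighboring markings, and their difference can be exponentially smaller than the estimation error. We therefore require a local inequality. Write $u^+=\max\{u,0\}$. For a function $\varphi$ on markings and $M\in K\setminus\mathcal F$, define

$$
\begin{aligned}
H\varphi(M)={}&\mu\Big[\varphi(M)-\sum_t\rho(t)\varphi(M_t)\Big]\\
&+(1-\mu)\Big[\sum_{t\in A(M)}\pi(t)\big(\varphi(M)-\varphi(M_t)+1-c_a\big)^+-1\Big],
\end{aligned}
$$

where $\mu,\rho,\pi$ are taken at $M$. If one round under a pattern $\gamma$ leads from $M$ to $M'$, then

$$
\varphi(M)-\mathbb E[\text{cost}+\varphi(M')]\le H\varphi(M).\tag{1}
$$

Indeed, the left-hand side is the expression for $H\varphi(M)$ with the last sum restricted to $\gamma$ and without positive parts. Equality holds for the pattern

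$$
\{t\in A(M)\mid \varphi(M_t)\le\varphi(M)+1-c_a\}.\tag{2}
$$

**Lemma 1.** *Suppose that the number of uncontrollable firings per run is bounded. Let $U\colon K\to[0,\infty)$ satisfy $U=g$ on $\mathcal F$ and $HU\ge0$ on $K\setminus\mathcal F$. Then the supervisor $S_U$ with the patterns (2) for $\varphi=U$ belongs to $\mathcal S$, and $J_{S_U}\le U$ on $K$.*

*Proof.* If $\mu(M)=0$, then $HU(M)\ge0$ forces the pattern to be non-empty. Thus all patterns are admissible. The closed loop stays in $K$, so it is safe.

By equality in (1), the expected cost of any fixed number of rounds from $M$, plus the expected value of $U$ afterwards, is at most $U(M)$. Each proposal costs at least $c_a>0$, and the number of other rounds is bounded. Hence the run terminates with probability one from every marking of $K$, and $S_U$ is nonblocking. Letting the number of rounds grow gives $J_{S_U}(M)\le U(M)$. ∎

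### B. Retry networks

Between two environment moves, the loop is described by the following structure.

**Definition 2.** A *retry network* is a directed multigraph with a finite node set $X$ and an additional sink $z$. Each $x\in X$ has a path to $z$ and a set $\mathrm{out}(x)$ of at most $d$ outgoing arcs. Each arc $e$ has a rational *price* $\ell_e>0$ and a rational *rebate* $b_e$ of either sign. For $\varphi\colon X\to\mathbb R$, put $\varphi(z)=0$ and

$$
\Delta_e\varphi=\varphi(\mathrm{tail}\,e)-\varphi(\mathrm{head}\,e)+b_e,\qquad
L_\varphi(x)=\sum_{e\in\mathrm{out}(x)}\frac{(\Delta_e\varphi)^+}{\ell_e}.
$$

We call $L_\varphi(x)$ the *load* of $x$. The network has *slack* $c\in(0,1]$ if the zero function satisfies $L_0\le1-c$ on $X$. The *value* of a node $s$ is

$$
\mathrm{val}(s)=\sup\{\varphi(s)\mid L_\varphi\le1\text{ on }X\}.
$$

Fix a network with slack $c$, and let $D=1+\sum_e\lceil2\ell_e+|b_e|\rceil$. Since $L_\varphi\le1$ implies $\Delta_e\varphi\le\ell_e$, summing along a simple path to $z$ gives $\mathrm{val}(s)\le D$. Note also that each load is a convex function of $\varphi$.

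A *unit flow from $s$* is a vector $f\ge0$ on the arcs with net outflow $1$ at $s$ and $0$ at the other nodes of $X$. For every $\varphi$, it satisfies

$$
\sum_ef_e\,\Delta_e\varphi=\varphi(s)+\sum_eb_ef_e.\tag{3}
$$

We define its *retry cost* by

$$
C(f)=\sum_{x\in X}\Big[y_f(x)-\sum_{e\in\mathrm{out}(x)}b_ef_e\Big],\qquad y_f(x)=\max_{e\in\mathrm{out}(x)}\ell_ef_e.\tag{4}
$$

Each bracket is nonnegative, because $f_e\le y_f(x)/\ell_e$ and $L_0(x)\le1$. The maximum in (4) expresses that the same inference calls serve all transitions at a marking.

**Example 1.** In the net of [1, Example 1], the agent proposes to enter a room with probability $a$ and to go directly to the goal otherwise. In the room, it proposes the exit with probability $1-b$. For $c_a=1$, these three arcs have prices $1/a$, $1/(1-a)$ and $1/(1-b)$, and zero rebates. Sending a fraction $p$ through the room has retry cost

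$$
\max\Big\{\frac pa,\frac{1-p}{1-a}\Big\}+\frac p{1-b}.
$$

The minimum is attained at $p=0$ or $p=a$. The two values, $1/(1-a)$ and $1+a/(1-b)$, are the costs of the two supervisors compared in [1].

The next lemma converts flows into a function of the kind needed in Lemma 1.

**Lemma 2.** *Given a unit flow $f^s$ from each $s\in X$, there is $U\colon X\to[0,\infty)$ with $L_U\ge1$ and $U(s)\le C(f^s)$ for all $s$. It is obtained by solving one linear system for each $s$ and taking pointwise minima.*

*Proof.* Fix $s$ and write $f=f^s$. Let $Y_s\subseteq X$ be the set of nodes reachable from $s$ along arcs of positive flow. Each of them has positive outflow.

Every node of $Y_s$ also reaches $z$ along such arcs. To see this, consider the nodes of $Y_s$ that do not. No flow leaves this set. By conservation, it does not contain $s$ and no flow enters it, so it is empty. Similarly, no flow enters $X\setminus Y_s$, and hence none leaves it. The restriction of $f$ to arcs with tails in $Y_s$ is therefore a unit flow, with retry cost at most $C(f)$.

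Now consider the system

$$
\sum_{e\in\mathrm{out}(x),\ f_e>0}f_e\,\Delta_eU^s=y_f(x),\qquad x\in Y_s.\tag{5}
$$

It is the total-cost equation of the absorbing Markov chain that selects arcs in proportion to $f$. The cost per visit is the bracket of (4) divided by the outflow. Thus (5) has a unique solution, and this solution is nonnegative. Summing (5) and using (3) gives $U^s(s)\le C(f)$. Since $f_e\le y_f(x)/\ell_e$ and $y_f(x)>0$, Eq. (5) also gives

$$
\sum_{e\in\mathrm{out}(x),\ f_e>0}(\Delta_eU^s)^+/\ell_e\ge1.
$$

Finally, let $U(x)=\min\{U^s(x)\mid x\in Y_s\}$. If $s$ attains this minimum at $x$, then $\Delta_eU\ge\Delta_eU^s$ for each arc in the last sum. Hence $L_U(x)\ge1$. ∎

### C. Prepaid calls

It remains to find a flow of nearly minimal retry cost in few sequential steps. The obstacle is the maximum in (4), which couples the arcs of a node. We remove this coupling by paying an amount $w(x)$ in advance at each node $x$. Every arc $e\in\mathrm{out}(x)$ may then carry $w(x)/\ell_e$ without further charge, and only the excess pays the full price.

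Fix $s\in X$ and rational $\delta,\xi\in(0,1]$, and set

$$
\eta=\frac{c\delta}{16d},\qquad
\Lambda=\Big\lceil\log_2\frac{4D|X|}{c\eta\xi}\Big\rceil,\qquad
R=\Big\lceil\frac{64\,d\,\Lambda}{c^2\delta^2}\Big\rceil.
$$

Choose a unit $\omega\le\min\{\xi/(2D),\min_e\ell_e\}$ such that $1$ and all rebates are integer multiples of $\omega$. Let $\hat\ell_e\le2\ell_e$ be the price $\ell_e$ rounded up to a multiple of $\omega$. Start from $w_0(x)=\eta\xi/(2|X|)$, and perform the following steps for $k=0,\dots,R-1$.

*Step (i).* Replace each $e\in\mathrm{out}(x)$ by two parallel arcs. The *prepaid* arc has unit cost $-b_e$, and its capacity $\kappa_e$ is $w_k(x)/\ell_e$ rounded down to a multiple of $\omega$. The *excess* arc has unit cost $\hat\ell_e-b_e>0$ and infinite capacity. Compute a minimum-cost unit flow from $s$. Let $f'$ and $f''$ be its prepaid and excess parts, and put $f_k=f'+f''$.

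*Step (ii).* Let $\varphi_k(x)$ be the distance from $x$ to $z$ in the residual graph of this flow.

*Step (iii).* Put $w_{k+1}(x)=w_k(x)\big[1+\eta(L_{\varphi_k}(x)-1)\big]$.

The distances exist, since the excess arcs lead to $z$ and the residual graph of an optimal flow has no negative cycle. They are multiples of $\omega$ in $[-D,D]$.

**Lemma 3.** *Some $k<R$ satisfies $C(f_k)\le(1+\delta)\,\mathrm{val}(s)+\xi$.*

*Proof.* We first examine one iteration and write $\Delta_e=\Delta_e\varphi_k$. The triangle inequality in the residual graph gives three facts:

- We have $\Delta_e\le\hat\ell_e$, with equality if $f''_e>0$.
- If $\Delta_e>0$, then $f'_e=\kappa_e$.
- If $\Delta_e<0$, then $f'_e=0$.

The first fact implies

$$
0\le L_{\varphi_k}(x)\le2d.\tag{6}
$$

Let $G_k=\sum_e\hat\ell_ef''_e-\sum_eb_e(f'_e+f''_e)$ be the optimal cost in Step (i). By (3), the three facts and $\kappa_e\ge w_k(x)/\ell_e-\omega$,

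$$
G_k=\varphi_k(s)-\sum_e\kappa_e\Delta_e^+\le\varphi_k(s)-\sum_xw_k(x)L_{\varphi_k}(x)+\omega D.\tag{7}
$$

Put $W_k=\sum_xw_k(x)$. Since $y_{f_k}(x)\le w_k(x)+\sum_{e\in\mathrm{out}(x)}\hat\ell_ef''_e$, we have $C(f_k)\le W_k+G_k$. Together with (7) and Step (iii), this yields

$$
C(f_k)\le\varphi_k(s)-\frac{W_{k+1}-W_k}{\eta}+\frac\xi2.
$$

Let $\bar\varphi$ be the average of $\varphi_0,\dots,\varphi_{R-1}$. Averaging over $k$, and using $W_R>0$ and $W_0=\eta\xi/2$, we obtain

$$
\min_kC(f_k)\le\bar\varphi(s)+\xi.\tag{8}
$$

Next, we bound the payments. The excess arcs have positive cost, so the slack gives $G_k\ge-\sum_eb_e^+f'_e\ge-(1-c)W_k$. By (7), it follows that $\sum_xw_k(x)L_{\varphi_k}(x)\le2D+(1-c)W_k$. Hence

$$
W_{k+1}\le(1-\eta c)W_k+2\eta D,
$$

and $W_k\le2D/c$ for all $k$ by induction. In particular, $\ln(w_R(x)/w_0(x))\le\Lambda$ for each $x$.

Finally, we bound the load of $\bar\varphi$. Fix $x$, and let $\bar L$ be the average of the loads $L_{\varphi_k}(x)$. By (6), each such load $L$ satisfies $|\eta(L-1)|\le1/8$ and $(L-1)^2\le2d(L-1)+4d$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get

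$$
\Lambda\ge\eta R\big[(1-2d\eta)(\bar L-1)-4d\eta\big].
$$

Therefore $\bar L\le1+2\Lambda/(\eta R)+8d\eta\le1+c\delta$. Convexity gives $L_{\bar\varphi}(x)\le1+c\delta$, and a second use of convexity gives

$$
L_{\bar\varphi/(1+\delta)}(x)\le\frac{(1+c\delta)+\delta(1-c)}{1+\delta}=1.\tag{9}
$$

Thus $\bar\varphi(s)\le(1+\delta)\,\mathrm{val}(s)$, and (8) proves the claim. ∎

The number $R$ of iterations depends only logarithmically on the number of nodes and on the prices. This is due to (6), which bounds the loads in terms of the out-degree however small the proposal probabilities are. Eq. (9) shows the role of the slack, which will be $c_a$. It converts a small local violation into a small relative error, regardless of the length of the run.

### D. Synthesis in polynomial space

We use the following known results. Reachability, distances in graphs without negative cycles, integer arithmetic and rational linear systems have uniform circuits of polylogarithmic depth (see [20] for determinants). They are therefore computable in space polylogarithmic in the input length [19].

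The same space bound holds for a minimum-weight perfect matching in a bipartite graph with weights written in unary, by Fenner, Gurjar and Thierauf [14]. This weighted form follows from their Corollary 3.3 and Lemma 3.7 by using their isolating weights to break ties. A standard reduction, as in [16], extends it to Step (i).

**Lemma 4.** *Suppose that the supply, the finite capacities and the costs of Step (i) are divided by $\omega$ and written in unary. Then an optimal flow can be computed in space polylogarithmic in the length of this input.*

*Proof.* An optimal flow contains no cycle made of excess arcs alone, since such a cycle has positive cost. By decomposition into paths and cycles, no arc then carries more than the supply plus the total prepaid capacity. We impose this bound on the excess arcs, subdivide loops, and split all arcs into parallel arcs of capacity one. The scaled problem has an integral optimum.

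Form a bipartite graph with a copy of every unit arc on each side. Add $1/\omega$ left vertices regarded as having head $s$, and $1/\omega$ right vertices regarded as having tail $z$ and cost $0$. Join a left vertex to a right vertex if the head of the first is the tail of the second, with the cost of the second as weight. Also join the two copies of each arc, with weight $0$.

In a perfect matching, the arcs not matched to themselves form an integral flow of value $1/\omega$, whose cost is the weight of the matching. Every such flow arises in this way. After adding a constant to make the weights positive, we apply [14]. ∎

We can now state the main result.

**Theorem 1** (polynomial-space admission). *Consider an instance of size $n$ with $c_a>0$, a number $\varepsilon\in(0,1]$, and a given integer $m$ such that no firing sequence from $M_0$ fires more than $m$ uncontrollable transitions at markings outside $\mathcal F$. There is $S\in\mathcal S$ with*

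$$
J_S(M)\le(1+\varepsilon)J_{\min}(M)\qquad\text{for all }M\in K
$$

*whose decisions are computed from these inputs, by one deterministic algorithm, in space polynomial in $n$, $m$, $1/c_a$ and $1/\varepsilon$.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. Let $\delta=\varepsilon/(8(m+1))$, and let $\xi$ be the largest power of two with $(3m+4)\xi\le(\varepsilon/4)\,2^{-n(m+2)}$.

*Levels.* Terminal markings have level $0$. The level of any other $M\in\mathcal Q$ is one plus the largest number of uncontrollable firings outside $\mathcal F$ in a firing sequence from $M$. Levels are at most $m+1$. No firing raises the level, and an uncontrollable firing outside $\mathcal F$ lowers it.

The set $K$ can be found level by level, starting from $\mathcal F\subseteq K$. Call a marking of level $j\ge1$ *eligible* if it is not forbidden and all its uncontrollable successors lie in $K$. A marking of level $j$ is in $K$ exactly when a path of eligible markings of level $j$ leads from it to a marking of $K$ of lower level. Necessity follows from a path to $\mathcal F$ inside $K$. For sufficiency, adding all such markings to $K$ preserves its defining properties, and $K$ is greatest.

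*Construction.* We define $U$ on $K$ by increasing level, and write $\bar U$ for $U$ rounded up to a multiple of $\xi$. On $\mathcal F$, let $U=g$. At level $j\ge1$, first set

$$
U(M)=\sum_t\rho(t\mid M)\,\bar U(M_t)
$$

at the markings with $\mu(M)=1$. Let $X$ consist of the remaining markings of $K$ of level $j$. For $M\in X$, put

$$
r(M)=1-\mu+\mu\sum_t\rho(t)\bar U(M_t)>0.
$$

We build a retry network on $X$ with the following arcs out of $M$.

- Each $t\in A(M)$ gives an arc of price $r(M)/((1-\mu)\pi(t))$. If $M_t\in X$, its head is $M_t$ and its rebate is $1-c_a$. Otherwise, its head is $z$ and its rebate is $1-c_a-\bar U(M_t)$.
- If $\mu>0$, one further arc leads to $z$, with price $r(M)/\mu$ and rebate $0$.

The out-degree is at most $|T|$. A path to $\mathcal F$ inside $K$, followed until it leaves $X$, gives a path to $z$. Since $r(M)\ge1-\mu$, the network has slack $c_a$. Lemmas 3 and 2 now define $U\ge0$ on $X$ with

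$$
L_U\ge1,\qquad U\le(1+\delta)\,\mathrm{val}+\xi.\tag{10}
$$

If a function $\varphi$ on $X$ is extended by $\bar U$ to the markings treated earlier, then substitution gives

$$
r(M)\big(L_\varphi(M)-1\big)=H\varphi(M)+\mu\big(\varphi(M)^+-\varphi(M)\big).\tag{11}
$$

Take $\varphi=U$ on $X$. By (10) and (11), its extension satisfies $H\varphi\ge0$ on $X$. Replacing $\bar U$ by $U\le\bar U$ outside $X$ cannot decrease $H\varphi$ on $X$, so $HU\ge0$ there. The same inequality is immediate where $\mu=1$. By Lemma 1, $S=S_U$ belongs to $\mathcal S$ and $J_S\le U$.

*Accuracy.* We claim that, on the markings of $K$ of level at most $j$,

$$
\bar U\le(1+\delta)^j\big(J_{\min}+(3j+1)\xi\big).\tag{12}
$$

This holds for $j=0$. Suppose that $\bar U\le\alpha(J_{\min}+\beta)$ below level $j$, where $\alpha\ge1$. A marking with $\mu=1$ has $J_{\min}(M)=\sum_t\rho(t)J_{\min}(M_t)$. Hence $\bar U\le\alpha(J_{\min}+\beta+\xi)$ at such markings of level $j$.

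Now let $s\in X$ and $L_\varphi\le1$. By (11), $H\varphi\le0$ on $X$. Run $S_{\min}$ from $s$ until it first reaches a marking $M'\notin X$, which takes finite expected time. Summing (1) along this run gives

$$
\varphi(s)\le\mathbb E\big[\text{cost until }M'+\bar U(M')\big]\le\alpha\big(J_{\min}(s)+\beta+\xi\big).
$$

The same bound therefore holds for $\mathrm{val}(s)$. By (10) and rounding, $\bar U(s)\le(1+\delta)\alpha(J_{\min}(s)+\beta+3\xi)$, which proves (12).

Since $(1+\delta)^{m+1}\le1+\varepsilon/4$, Eq. (12) gives $J_S(M)\le(1+\varepsilon)J_{\min}(M)$ whenever $J_{\min}(M)\ge2^{-n(m+2)}$. To cover all markings, follow the environment from $M$ until the run is terminal or $\mu<1$. This takes at most $m$ moves, each of probability at least $2^{-n}$, and does not involve the supervisor. If it always ends at a terminal marking with $g=0$, then $J_S(M)=0$. Otherwise, with probability at least $2^{-nm}$ it ends where the terminal cost or the expected cost of the next round is at least $2^{-2n}$. In that case, $J_{\min}(M)\ge2^{-n(m+2)}$.

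*Space.* Call a quantity *small* if it is bounded by a fixed polynomial in $n$, $m$, $1/c_a$ and $1/\varepsilon$. At each level, $U\le2D+1$ on $X$, and $D$ is at most $2^{O(n)}$ times one plus the largest earlier value of $\bar U$. Thus $\bar U$ and $D$ are at most $2^{O(n(m+1))}$ throughout.

Consequently, the prices, the rebates and a suitable $\omega$ have small bit length, and $R$ is small. Each $\varphi_k(x)$ is a multiple of $\omega$ in $[-D,D]$. Each $w_k(x)$ is then a product of at most $R+1$ fractions of small bit length. The flow problems written in unary have length at most $2^{\text{small}}$. By Cramer's rule, so do the solutions of (5).

The construction is therefore a composition of a small number of maps between tables of length $2^{\text{small}}$. The first maps list the markings and compute $\mathcal Q$, the levels and $K$ by reachability, with a counter up to $m$ for the levels. Each level then uses $O(R)$ maps, each of which performs one step for all sources $s\in X$ in turn. The last map evaluates (2). By Lemma 4 and the results preceding it, each map needs only small work space.

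We do not store the tables. Whenever a map reads a bit of its input, we rerun the preceding map until it produces that bit. The recursion keeps one work tape and a constant number of table positions for each map, so the total space is small. Since all maps are deterministic, every query is answered from the same $U$. ∎

**Remark 1.** The proof also gives a parallel algorithm for explicitly listed reachability graphs. Suppose that $m=0$, that all numbers have $O(\log|\mathcal Q|)$ bits, and that the out-degree $d$, $1/c_a$ and $1/\varepsilon$ are polylogarithmic in $|\mathcal Q|$. The construction then uses $O(d\log|\mathcal Q|/(c_a\varepsilon)^2)$ successive batches of matching problems of polynomial size. With the matching algorithm of [15], it is an RNC approximation scheme, i.e., a randomized one with polynomial work and polylogarithmic depth.

## V. Counting Refusals

Can Theorem 1 be extended to $c_a=0$ by a better analysis? This section shows that it cannot, unless PSPACE = EXPTIME. We start from a game with fair coins, build a net that generates these coins from refusable proposals, and then derive the lower bounds.

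### A. A game with fair coins

Goldwasser, Kalai and Rothblum [17] prove that every language in P has a public-coin interactive proof, with perfect completeness and soundness error $1/2$, whose verifier runs in polynomial time and logarithmic space. We use this result in the following form.

**Lemma 5** (adapted from [17]). *Let $\mathcal L\in\mathrm{EXPTIME}$. From a word $u$, one can compute in polynomial time an integer $q\ge1$ in binary, a bit string $\sigma_0$, and circuits $\mathrm{next}$ and $\mathrm{acc}$, the latter with values in $\{0,1\}$, with the following property. Define*

$$
v_q=\mathrm{acc},\qquad v_{i-1}(\sigma)=\max_{a\in\{0,1\}}\ \frac12\sum_{\beta\in\{0,1\}}v_i\big(\mathrm{next}(\sigma,a,\beta)\big).\tag{13}
$$

*Then $v_0(\sigma_0)=1$ if $u\in\mathcal L$, and $v_0(\sigma_0)\le1/2$ otherwise.*

*Proof.* Padding $u$ to a suitable length $2^{\mathrm{poly}(|u|)}$ gives a language in P. A configuration $\sigma$ of its verifier has $\mathrm{poly}(|u|)$ bits, and each symbol of the padded input is computable from its position. Let $\mathrm{next}$ perform one step, using $a$ if the verifier reads a bit from the prover and $\beta$ if it tosses a coin. Halting configurations are left unchanged. Let $q$ bound the running time, and let $\mathrm{acc}$ recognize acceptance. Since the coins are public, $v_0(\sigma_0)$ is the largest acceptance probability of any prover. ∎

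### B. The voting net

Fix an EXPTIME-complete language $\mathcal L$ and a word $u$ of length $k\ge2$. With $q$ as in Lemma 5, put

$$
\Theta_1=2^{k+2}(q+1),\qquad\Theta_2=2^{k+4}(\Theta_1+1),\qquad N=(8q\Theta_2)^2+1.
$$

We describe the net as a Boolean program. Gates and conditional jumps have one outcome. The instruction *choose* has two outcomes, which set a bit to $0$ or $1$. The instruction *room* always has an outcome $t_{\rm exit}$, which continues the program. If a designated bit is set, the room is *active* and has a second outcome $t_{\rm fault}$, which stops the program in a place $p_{\rm fault}$. Starting from $\sigma=\sigma_0$, the program is as follows.

1. Choose a flag. The two outcomes are called $t_{\rm enter}$ and $t_{\rm direct}$.
2. For $i=1,\dots,q$, choose a bit $a$ and then hold a *vote*. In the vote, choose $N$ bits one after another, count the ones, and let $\beta$ be the majority. Then set $\sigma:=\mathrm{next}(\sigma,a,\beta)$.
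3. Pass through $\Theta_2$ rooms. After $t_{\rm direct}$, exactly the first $\Theta_1$ are active. After $t_{\rm enter}$, all are active if $\mathrm{acc}(\sigma)=0$, and none otherwise.
4. Stop in a place $p_{\rm goal}$.

The loops use binary counters, and all circuits are evaluated gate by gate. The program thus has polynomial length, and its control flow does not depend on the chosen bits.

To obtain a net, represent each bit by two places that share one mark, and give each instruction a control place. An instruction touches at most three bits. It has one transition for each value of these bits and each outcome, which writes the new values and passes on the control mark. The net is 1-safe, and at most two transitions are enabled at any marking. All firing sequences from $M_0$ to $p_{\rm goal}$ have the same length $\lambda$, which is computable in polynomial time.

All transitions are controllable, and the proposer is uniform over the enabled ones. A marking is forbidden if it marks $p_{\rm fault}$, and terminal, with $g=0$, if it marks $p_{\rm goal}$. Hence $K=\mathcal Q\setminus\mathcal B$, and Assumption B holds. Safety alone is trivial on this net, as it suffices to refuse $t_{\rm fault}$.

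### C. Hardness of admission

For $c_a=0$, an instruction is free if all its outcomes are admitted. If only one of two outcomes is admitted, it costs one refusal in expectation. In particular, each active room costs $1$. The next lemma shows that manipulating the votes cannot remove most of this cost.

**Lemma 6.** *Let $c_a=0$, and let $M_{\rm enter}$ be the marking after $t_{\rm enter}$. If $u\in\mathcal L$, then $J_{\min}(M_{\rm enter})\le q$. Otherwise, $J_{\min}(M_{\rm enter})\ge\Theta_2/4$.*

*Proof.* If $u\in\mathcal L$, force a maximizing bit $a$ of (13) in each iteration, and leave the votes free. This is state feedback, since $i$ and $\sigma$ are part of the marking. The value $v_i$ remains $1$ for both outcomes of each vote. Hence no room is active, and the cost is $q$.

Now let $u\notin\mathcal L$, and fix any $S\in\mathcal S$. Let $Z_i$ be the number of refusals in vote $i$, let $\beta_i$ be its outcome, and let $\sigma_i$ be the resulting state. Encode the proposals made at the choose instructions of this vote as $\pm1$. Given the run before the vote, they are drawn independently and uniformly. Let $\Sigma_i$ be the sum of the first $N$ of them, whether admitted or not, and let $\beta_i^*$ be their majority. Since $N$ is odd, $\beta_i^*$ is a fair bit, independent of the run before the vote.

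The vote contains $N+Z_i$ such proposals, of which $Z_i$ are discarded. The sum of the admitted ones thus differs from $\Sigma_i$ by at most $2Z_i$. Therefore $\beta_i\ne\beta_i^*$ requires $|\Sigma_i|\le2\Theta_2$ or $Z_i>\Theta_2$. The sum $\Sigma_i$ is odd and takes each value with probability at most $1/\sqrt N$. With Markov's inequality, we obtain

$$
\Pr[\beta_i\ne\beta_i^*]\le\frac{2\Theta_2}{\sqrt N}+\frac{\mathbb EZ_i}{\Theta_2}\le\frac1{4q}+\frac{\mathbb EZ_i}{\Theta_2}.
$$

By (13) and $0\le v_i\le1$, we have $\mathbb Ev_i(\sigma_i)\le\mathbb Ev_{i-1}(\sigma_{i-1})+\Pr[\beta_i\ne\beta_i^*]$. Summing over $i$, with $Z=\sum_iZ_i$, gives

$$
\Pr[\mathrm{acc}(\sigma_q)=1]\le\frac34+\frac{\mathbb EZ}{\Theta_2}.
$$

The votes and the rooms together therefore cost at least $\mathbb EZ+\Theta_2\Pr[\mathrm{acc}(\sigma_q)=0]\ge\Theta_2/4$. ∎

Lemma 6 makes the very first decision of the supervisor hard.

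**Theorem 2** (hardness without an environment). *There is a constant $\theta>0$ such that admission is EXPTIME-complete in each of the following cases, even on 1-safe nets with $T_u=\emptyset$, $g=0$, and a proposer that is uniform over at most two enabled transitions:*

*(i) $c_a=0$, with factor $2^{n^\theta}$;*

*(ii) $c_a>0$ given in binary, with factor $2^{n^\theta}$;*

*(iii) any fixed rational $c_a\in[0,1]$, with factor $1+4^{-n}$, and hence also with factor $1$.*

*Proof.* Membership follows from [1]. For hardness, we ask whether $t_{\rm enter}$ is admitted at $M_0$ in the voting net. Since $n$ is polynomial in $k$, some constant $\theta>0$ satisfies $n^\theta\le k$.

We first prove (i). After $t_{\rm direct}$, the optimal cost is exactly $\Theta_1$. Forcing either first transition costs $1$, and an admitted first transition fires with probability at least $1/2$. Lemma 6 then gives two cases.

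- If $u\in\mathcal L$, then $J_{\min}(M_0)\le q+1$. A supervisor that admits $t_{\rm direct}$ costs at least $\Theta_1/2=2^{k+1}(q+1)$.
- If $u\notin\mathcal L$, then $J_{\min}(M_0)\le\Theta_1+1$. A supervisor that admits $t_{\rm enter}$ costs at least $\Theta_2/8=2^{k+1}(\Theta_1+1)$.

The pattern at $M_0$ is non-empty. Hence a supervisor within the factor $2^k$ admits $t_{\rm enter}$ exactly when $u\in\mathcal L$.

For the other claims, note that every completed run has $\lambda$ admitted calls. An admission cost $c_a$ thus adds $c_a\lambda$ to $J_S(M_0)$ for every $S\in\mathcal S$. For (ii), take $c_a=1/\lambda$. All costs increase by $1$, and both ratios above remain larger than $2^k$.

For (iii), the wrong first decision exceeds the optimum by at least $1$. No run repeats a marking, since all runs have equal length, so $\lambda\le|\mathcal Q|\le2^n$. As $\Theta_1+1\le\Theta_2\le\lambda$, the optimum is at most $2\lambda\le2^{n+1}$. The relative excess is therefore larger than $4^{-n}$. ∎

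The voting net gives no large gap for $c_a=1$, because holding a vote then costs more than overturning it. Theorem 1 shows that no other construction without uncontrollable transitions can repair this, unless PSPACE = EXPTIME. The remaining entries of Table I follow from a simpler net.

**Proposition 1.** *Let $c_a=1$. For some constant $\theta>0$, admission with factor $2^{n^\theta}$ is EXPTIME-hard in general, and PSPACE-hard when $T_u=\emptyset$.*

*Proof.* Replace each vote by one choose instruction with uncontrollable outcomes, $\mu=1$ and uniform $\rho$. Replace step 3 by a single active room. Let $\lambda$ be the new run length, and redefine $\Theta_1=2^{k+3}\lambda$ and $\Theta_2=2^{k+4}\Theta_1$. In the room, the agent proposes $t_{\rm exit}$ with probability $1/\Theta_1$ after $t_{\rm direct}$. After $t_{\rm enter}$, it does so with probability $1/\Theta_2$ if $\mathrm{acc}(\sigma)=0$, and with probability $1$ otherwise. The remaining mass is on $t_{\rm fault}$.

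If $u\in\mathcal L$, the optimum is at most $\lambda+q+1\le2\lambda$, while admitting $t_{\rm direct}$ costs at least $\Theta_1/2$. Otherwise, the optimum is at most $\lambda+\Theta_1\le2\Theta_1$, while admitting $t_{\rm enter}$ costs at least $\Theta_2/4$. Both ratios exceed $2^k$, which proves the first claim.

For the second, take $\mathcal L$ to be PSPACE-complete. Let $\mathrm{next}$ perform one step of a deterministic polynomial-space machine for $\mathcal L$, and omit the uncontrollable instruction. The same bounds apply. ∎

Combining Theorem 2(ii), Theorem 2(iii) and Proposition 1, whose net has $m=q\le 2^n$, we obtain the following.

**Corollary 1.** *Unless PSPACE = EXPTIME, Theorem 1 fails if any one of $1/c_a$, $1/\varepsilon$ and $m$ is replaced by its logarithm in the space bound.*

## VI. Conclusion

We have shown that the two measures of intrusiveness in the replanning closed loop lead to synthesis problems of different complexity, unless PSPACE = EXPTIME. When inference calls are counted and each run has polynomially many uncontrollable firings, a supervisor within any inverse-polynomial relative error can be evaluated in polynomial space. When only refusals are counted, even an exponential factor is EXPTIME-hard, although every transition is controllable. Two questions remain open. The first is whether the worst-case bound on uncontrollable firings can be weakened to a bound in expectation when membership in $K$ is easy to decide. The second is whether the dependence on the out-degree in Remark 1 can be made polylogarithmic.
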